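\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Hahn's higher-order Euler--Lagrange equation]{A short proof
of the higher-order Euler--Lagrange equation in Hahn's quantum calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 39A13; Secondary 49K05}

\keywords{Hahn difference operator, quantum variational calculus,
Euler--Lagrange equations}

\begin{abstract}
We obtain the higher-order Hahn Euler--Lagrange equation of Brito da Cruz,
Martins and Torres, for differentiable Lagrangians, by differentiating one
finite sum. If neither endpoint is an iterate of the other, their hypotheses
give the equation at every point of the $q,\omega$-interval where it is
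defined. Otherwise their statement needs a correction, and we determine
exactly the points at which it remains true.
\end{abstract}

\maketitle


\section{Introduction}

Quantum variational problems use difference quotients in place of
derivatives, so their solutions need not even be continuous. For the
Jackson $q$-difference they were studied by Bangerezako \cite{Bang}.
This note concerns the operator of Hahn \cite{Hahn}, which compares the
values of a function at $t$ and at $\sigma(t)=qt+\omega$. The corresponding
integral is due to Aldwoah \cite{Ald}, and the first-order variational
theory to Malinowska and Torres \cite{MalT}. For problems of any order $r$,
Brito da Cruz, Martins and Torres \cite[Theorem~3.10]{BMT} found the
necessary condition
\begin{equation}
\label{eq:EL}
E(t):=\sum_{i=0}^{r}(-1)^{i}q^{-i(i-1)/2}D_{q,\omega}^{i}[f_i](t)=0,
\end{equation}
where $f_0,\ldots,f_r$ are the partial derivatives of the Lagrangian
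along the extremizer.

Their proof, also given in \cite[\S4.2]{Thesis}, first differentiates under
the integral sign, using a uniformity hypothesis. A chain of five lemmas,
resting on the fundamental theorem of Hahn's calculus and on integration by
parts, then leads to a higher-order fundamental lemma of the calculus of
variations. That scheme comes from the work of Martins and Torres on time
scales \cite{MarT}, where it simplified the repeated integration by parts of
Ferreira and Torres \cite{FT}. Another approach on time scales goes through
the weak maximum principle \cite{FMT}.

None of these tools is needed. We change the extremizer at the single point
$\sigma^r(t)$. At most $r+1$ terms of the functional are affected, and the
derivative of their sum is $\pm(\sigma(t)-t)E(t)$. To see this, it is enough
to read the coefficients of a product of linear factors in reverse order.

The ingredients are classical. Varying one ordinate is Euler's original
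method \cite{Euler}, and is standard for discrete problems (see,
e.g., \cite{Cadzow}). Test functions supported at one point occur in
\cite{BMT,FT,MalT} as well, but inside the fundamental lemma, which is
applied after the first variation has been computed for general variations
and integrated by parts. Our formula for $D^i_{q,\omega}$, and the limit we
take at the fixed point $\omega_0$ of $\sigma$, can be found for $\omega=0$
in \cite{KK}. What we contribute is the observation that these facts suffice,
together with the exact range of validity of \eqref{eq:EL}.

In \cite{BMT} the equation is asserted on the whole $q,\omega$-interval.
We prove this assertion, under weaker hypotheses on the Lagrangian, with two
qualifications that no proof can avoid. First, when one endpoint is an
iterate of the other under $\sigma$, the assertion is false; we prove the
equation at precisely those points where it is still a necessary condition.
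Second, at $\omega_0$ the derivatives in \eqref{eq:EL} have to exist, which
for $r\geq 2$ is a tacit assumption of \cite{BMT}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:mr} contains
our only lemma (\S\ref{sub:lemma}), the Euler--Lagrange theorem
(\S\ref{sub:EL}), and an example showing that its range cannot be enlarged
(\S\ref{sub:ex}). The proofs use no result from the papers cited.


\section{Preliminaries}
\label{sec:prelim}

Fix $q\in(0,1)$, $\omega>0$, and an interval $I$ that contains
$\omega_0:=\omega/(1-q)$. Put
\[
\sigma(t):=qt+\omega,\qquad \mu(t):=\sigma(t)-t=(q-1)(t-\omega_0),
\qquad f^{\sigma^k}:=f\circ\sigma^k .
\]
The iterates of $\sigma$ are $\sigma^k(t)=\omega_0+q^k(t-\omega_0)$.
Thus $\sigma$ is injective, maps every interval containing $\omega_0$ into
itself, and satisfies
\begin{equation}
\label{eq:mu}
\mu(\sigma^k(t))=q^k\mu(t).
\end{equation}
If $t\neq\omega_0$, the points $\sigma^k(t)$ are distinct, differ from
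$\omega_0$, and tend to $\omega_0$.

\begin{definition}
The \emph{Hahn derivative} $D=D_{q,\omega}$ of $f:I\to\mathbb{R}$ is
\[
D[f](t):=\frac{f(\sigma(t))-f(t)}{\mu(t)}\quad (t\neq\omega_0),
\qquad D[f](\omega_0):=f'(\omega_0),
\]
the latter when it exists. We set $D^0[f]:=f$ and $D^{i}[f]:=D[D^{i-1}[f]]$.
\end{definition}

At a point $t\neq\omega_0$, derivatives of all orders exist for every $f$.

\begin{definition}
For $a,b\in I$, the \emph{$q,\omega$-integral} of $f$ is
\begin{equation}
\label{eq:int}
\int_a^b f(t)\,d_{q,\omega}t
:=\sum_{k=0}^{\infty}(\mu f)(\sigma^k(a))
-\sum_{k=0}^{\infty}(\mu f)(\sigma^k(b)),
\end{equation}
when both series converge.
\end{definition}

By \eqref{eq:mu}, this is the integral used in \cite{BMT}. We write
\[
[s]_{q,\omega}:=\{\sigma^k(s):k\geq 0\}\cup\{\omega_0\},
\qquad
[a,b]_{q,\omega}:=[a]_{q,\omega}\cup[b]_{q,\omega},
\]
and call the second set the \emph{$q,\omega$-interval}. Both sets are mapped
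into themselves by $\sigma$.

\begin{definition}
Two points $a<b$ of $I$ are \emph{separated} if
$[a]_{q,\omega}\cap[b]_{q,\omega}=\{\omega_0\}$.
\end{definition}

Since $\sigma$ is injective, $a$ and $b$ are separated unless
$b=\sigma^N(a)$ or $a=\sigma^N(b)$ for some $N\geq1$. In particular, they
are separated whenever $a\leq\omega_0\leq b$.


\section{Main Results}
\label{sec:mr}

Fix an integer $r\geq1$ and points $a<b$ of $I$. As in \cite{BMT}, let
$\mathcal{Y}^r$ consist of the functions $y:I\to\mathbb{R}$ for which
$D^0[y],\ldots,D^r[y]$ exist, are bounded on $[a,b]$, and are continuous at
$\omega_0$. Put
\[
\|y\|_{r,\infty}:=\sum_{i=0}^r\,\sup_{t\in[a,b]}|D^i[y](t)|
\]
and
\[
\{y\}(t):=\bigl(t,\,y^{\sigma^r}(t),\,D[y^{\sigma^{r-1}}](t),\,\ldots,\,
D^r[y](t)\bigr).
\]
Given a Lagrangian $L=L(t,u_0,\ldots,u_r)$ on $I\times\mathbb{R}^{r+1}$ and
real numbers $\alpha_i,\beta_i$, the problem is
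\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal{L}[y]=\int_a^b L(\{y\}(t))\,d_{q,\omega}t
\longrightarrow\mathrm{extr},\qquad y\in\mathcal{Y}^r,\\
D^i[y](a)=\alpha_i,\quad D^i[y](b)=\beta_i\qquad(0\leq i<r).
\end{gathered}
\end{equation}

\begin{definition}
A function $y\in\mathcal{Y}^r$ is \emph{admissible} if it meets the boundary
conditions of \eqref{P}. An admissible $y_*$ is a \emph{local extremizer} if,
for some $\delta>0$, it minimizes or maximizes $\mathcal{L}$ among the
admissible $y$ with $\|y-y_*\|_{r,\infty}<\delta$.
\end{definition}

It is understood that $\mathcal{L}[y]$ exists for admissible $y$. For a local
extremizer $y_*$ we put
\[
f_i(t):=\frac{\partial L}{\partial u_i}(\{y_*\}(t)),\qquad 0\leq i\leq r.
\]
We use two hypotheses, the second only for the equation at $\omega_0$:
\begin{enumerate}
\item[(A1)] $L(t,\cdot)$ is differentiable on $\mathbb{R}^{r+1}$ for each
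$t\in[a,b]_{q,\omega}$;
\item[(A2)] $f_0$ is continuous at $\omega_0$.
\end{enumerate}

\begin{remark}
\label{rem:hyp}
The hypotheses of \cite{BMT} are that $L(t,\cdot)$ is $C^1$ (H1), and that
along every admissible function $L$ is continuous at $\omega_0$ (H2) and each
$\partial L/\partial u_i$ belongs to $\mathcal{Y}^1$ (H3). In addition, for
variations $\eta$, the function $L(\{y+\epsilon\eta\}(t))$ must be
differentiable at $\epsilon=0$ uniformly on $[a,b]_{q,\omega}$, and both it
and this derivative must be integrable. Thus (A1) is part of (H1), and (A2)
is part of (H3). We read (H1)--(H3) as the proof in \cite{BMT} uses them:
on $[a,b]_{q,\omega}$, and at the arguments $\{y\}(t)$. As printed, (H1)
refers to $[a,b]$, and the shifts are omitted in (H2) and (H3).
\end{remark}


\subsection{The coefficients of the higher-order Hahn derivative}
\label{sub:lemma}

For $i\geq0$ define numbers $c_{i,k}$ by
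\[
P_i(z):=\prod_{j=0}^{i-1}(q^{-j}z-1)=\sum_{k=0}^{i}c_{i,k}z^k,
\]
an empty product being $1$.

\begin{lemma}
\label{lem}
For every function $f$, every $t\neq\omega_0$ and every $i\geq 0$,
\begin{equation}
\label{eq:expand}
D^i[f](t)=\mu(t)^{-i}\sum_{k=0}^{i}c_{i,k}\,f(\sigma^k(t)).
\end{equation}
Moreover,
\begin{equation}
\label{eq:reverse}
q^{k(1-i)}c_{i,i-k}=(-1)^iq^{-i(i-1)/2}c_{i,k},\qquad 0\leq k\leq i.
\end{equation}
\end{lemma}

\begin{proof}
Let $Sg:=g\circ\sigma$. Away from $\omega_0$, \eqref{eq:mu} gives
$D[\mu^{-i}g]=\mu^{-i-1}(q^{-i}S-1)g$. By induction
$D^i[f]=\mu^{-i}P_i(S)f$, which is \eqref{eq:expand}. Next, reversing the
coefficients of $P_i$ gives $\sum_k c_{i,i-k}w^k=\prod_{j=0}^{i-1}(q^{-j}-w)$.
With $w=q^{1-i}z$ this becomes
\[
\sum_{k=0}^i q^{k(1-i)}c_{i,i-k}z^k
=\prod_{j=0}^{i-1}(-q^{-j})\bigl(q^{-(i-1-j)}z-1\bigr)
=(-1)^iq^{-i(i-1)/2}P_i(z),
\]
which is \eqref{eq:reverse}.
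\end{proof}

\begin{remark}
Written with Gaussian binomial coefficients, \eqref{eq:expand} is a translate
of \cite[formula~(6)]{KK}, and \eqref{eq:reverse} is their familiar symmetry
under $k\mapsto i-k$.
\end{remark}


\subsection{The higher-order Euler--Lagrange equation}
\label{sub:EL}

\begin{theorem}
\label{thm}
Assume \textup{(A1)}, and let $y_*$ be a local extremizer for \eqref{P}.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:EL} holds at every $t\in[a,b]_{q,\omega}$ such
that
\[
\sigma^r(t)\notin[a]_{q,\omega}\cap[b]_{q,\omega}.
\]
If $a$ and $b$ are separated, these are all the points of $[a,b]_{q,\omega}$
other than $\omega_0$.

\item[(ii)] If $a$ and $b$ are separated and \textup{(A2)} holds, then
\eqref{eq:EL} also holds at $\omega_0$, whenever its terms are defined there.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $t_k:=\sigma^k(t)$, and name the endpoints $\xi,\xi'$ so that
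$t\in[\xi]_{q,\omega}$. Then $t_r\notin[\xi']_{q,\omega}$, and therefore none
of $t_0,\ldots,t_r$ lies in $[\xi']_{q,\omega}$. In particular
$t\neq\omega_0$, and each of these points occurs exactly once in
\eqref{eq:int}, in the series that starts at $\xi$.

Let $\eta$ equal $1$ at $t_r$ and $0$ elsewhere. Each $D^i[\eta]$ vanishes
near $\omega_0$, as $\eta$ does, and has finite support by \eqref{eq:expand}.
Hence $\eta\in\mathcal{Y}^r$. Also $\eta$ vanishes at $\sigma^k(\xi)$ and
$\sigma^k(\xi')$ for $k<r$, so $D^i[\eta](a)=D^i[\eta](b)=0$ for $i<r$.
Thus $y_*+\epsilon\eta$ is admissible, and
$\phi(\epsilon):=\mathcal{L}[y_*+\epsilon\eta]$ has a local extremum at $0$.

The function $\eta^{\sigma^{r-i}}$ equals $1$ at $t_i$ and $0$ elsewhere.
By \eqref{eq:expand},
\[
D^i[\eta^{\sigma^{r-i}}](t_k)=\mu(t_k)^{-i}c_{i,i-k},\qquad 0\leq k\leq i,
\]
and this derivative is zero at all other points. So the only terms of $\phi$
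that depend on $\epsilon$ are those at $t_0,\ldots,t_r$. We differentiate
their sum by the chain rule, and then apply \eqref{eq:mu},
\eqref{eq:reverse} and \eqref{eq:expand} in turn:
\begin{align*}
0=\pm\phi'(0)
&=\sum_{i=0}^r\sum_{k=0}^i\mu(t_k)^{1-i}c_{i,i-k}\,f_i(t_k)\\
&=\sum_{i=0}^r\mu(t)^{1-i}\sum_{k=0}^i q^{k(1-i)}c_{i,i-k}\,f_i(t_k)\\
&=\sum_{i=0}^r(-1)^iq^{-i(i-1)/2}\mu(t)^{1-i}\sum_{k=0}^i c_{i,k}\,f_i(t_k)
=\mu(t)E(t).
\end{align*}
Since $\mu(t)\neq0$, we get $E(t)=0$.

(ii) A Hahn derivative that exists at $\omega_0$ is continuous there.
Indeed, if $h'(\omega_0)$ exists and
$Q(t):=(h(t)-h(\omega_0))/(t-\omega_0)$, then
\[
D[h](t)=\frac{Q(t)-q\,Q(\sigma(t))}{1-q}\longrightarrow h'(\omega_0)
\qquad(t\to\omega_0).
\]
Taking $h=D^{i-1}[f_i]$ for $i\geq1$, and using (A2) for $i=0$, we see that
$E$ is continuous at $\omega_0$. At least one endpoint differs from
$\omega_0$. Its iterates tend to $\omega_0$, and $E$ vanishes on them by (i).
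Hence $E(\omega_0)=0$.
\end{proof}

By Remark~\ref{rem:hyp}, for separated endpoints Theorem~\ref{thm} gives the
conclusion of \cite[Theorem~3.10]{BMT} at every point where that conclusion
has a meaning.

\begin{remark}
For $r=1$, hypothesis (H3) ensures that $E(\omega_0)$ is defined. Already for
$r=2$ it does not. Take zero boundary data and $L=g(t)u_2$, where $g=0$ on
$[a,b]_{q,\omega}$ and $g(t)=(t-\omega_0)^2$ elsewhere. Then $g'(\omega_0)=0$
and $|D[g](t)|\leq 2|t-\omega_0|/(1-q)$, so $g\in\mathcal{Y}^1$. All the
hypotheses of \cite{BMT} hold, and $y_*=0$ is a minimizer because
$\mathcal{L}\equiv0$. But $D[g]$ vanishes on $[a,b]_{q,\omega}$ and equals
$(1+q)(t-\omega_0)$ outside a countable set. So it is not differentiable at
$\omega_0$, and $E=q^{-1}D^2[g]$ is undefined there.
\end{remark}


\subsection{An Example}
\label{sub:ex}

We show that if the endpoints are not separated, then \eqref{eq:EL} can fail
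at every point not covered by Theorem~\ref{thm}(i), whatever the order $r$.

Let the endpoints be $\xi$ and $\sigma^N(\xi)$, with $N\geq1$, and write
$x_k:=\sigma^k(\xi)$. Theorem~\ref{thm}(i) gives the equation at the points
$x_k$ with $0\leq k<N-r$. Consider \eqref{P} with zero boundary data and
\[
L(t,u_0,\ldots,u_r)=g(t)\,u_0,\qquad g(t):=\prod_{0\leq k<N-r}(t-x_k).
\]
This Lagrangian is linear in $u_0$ with a polynomial coefficient, so it
satisfies all the hypotheses listed in Remark~\ref{rem:hyp}. Since
$c_{i,i}\neq0$, formula \eqref{eq:expand} and the boundary conditions at
$x_N$ force
\[
y(x_N)=\cdots=y(x_{N+r-1})=0
\]
for every admissible $y$. The common terms of the two series in
\eqref{eq:int} cancel, leaving
\[
\mathcal{L}[y]=\pm\sum_{k=0}^{N-1}\mu(x_k)\,g(x_k)\,y(x_{k+r})=0,
\]
because $g(x_k)=0$ for $k<N-r$, and $y(x_{k+r})=0$ for the remaining $k$.
Hence $y_*=0$ is a global minimizer. Yet $E=g$, which vanishes only at the
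points given by Theorem~\ref{thm}(i).

For instance, take $q=\omega=\frac12$, $a=-1$, $b=0$, $r=1$ and $L=u_0$. Then
$\mathcal{L}[y]=y(0)$ is fixed by the boundary condition, while \eqref{eq:EL}
reads $1=0$. The step of \cite{BMT} that does not cover this situation is
case (1)(a) in the proof of its Lemma~3.6, where a point in the orbit of one
endpoint is taken to lie outside the orbit of the other. The corrected range
is analogous to the one known on finite time scales \cite{FT,MarT}.


\end{document}
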